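# Exchanging Insertions and Deletions in List Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Johnson-type bounds for insdel codes derive list-decodability from the minimum Levenshtein distance, that is, from list size one. We ask what can be derived from a larger list size. Suppose that a code of length $n$ is list-decodable from $a$ insertions and $b$ deletions with list size $\ell$. How large can its lists be under $a'$ insertions and $b'$ deletions?

Over every alphabet, and for $n\ge(\ell+1)(2a+2b+a'+b'+2)$, the list size $\ell$ is preserved for all such codes if and only if $\ell a'+b'\le \ell a+b$ and $a'+\ell b'\le a+\ell b$. For fixed numbers of errors and a fixed alphabet, the largest possible list is unchanged, up to a constant factor, when insertions and deletions are swapped. When one type of error is exchanged for the other, it has the order of a Brown–Erdős–Sós function. For $\ell=2$ we find its exponent for all fixed parameters. Finally, for linear numbers of errors we prove a Johnson-type bound for every $\ell$. Strictly inside this bound the lists have constant size. Strictly outside it they can be exponentially large, over an alphabet whose size is a constant depending on the parameters.

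## I. Introduction

A Johnson bound turns a guarantee of unique decoding into a guarantee of list decoding. For insertions and deletions, the first guarantee is described by one number. Indeed, Levenshtein [13] showed that a code which corrects $t$ deletions also corrects every mixture of $t$ insertions and deletions.

A list-decoding guarantee needs three numbers, since the two kinds of errors have to be counted separately. Liu, Tjuawinata and Xing [15] gave a piecewise linear region of such triples that follow from a given minimum distance. Their proof examines the intersections of many codewords at once, although their hypothesis concerns only two codewords at a time. This suggests the following question.

**Question.** Which list-decoding guarantees of an insdel code imply which others? When an implication fails, how large can the lists become?

### A. Informal definition and brief literature review

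We call a code $(a,b,\ell)$-list-decodable if no word can be obtained from $\ell+1$ distinct codewords by at most $a$ insertions and at most $b$ deletions. Let $\Lambda_q(n)$ be the largest list that a $q$-ary $(a,b,\ell)$-list-decodable code of length $n$ can have under $a'$ insertions and $b'$ deletions. Formal definitions are in Section II.

Most work on such codes concerns their size. Haeupler, Shahrasbi and Sudan [10] showed that over large alphabets deletions cost rate while insertions do not. The zero-rate region was determined in [8], the binary insertion capacity in [6], and codes with a prescribed list size are studied in [12], [14]. These results concern the best code for each channel. Our question concerns the behaviour of one code on two channels.

### B. Previous Results

The Question has been studied for $\ell=1$. Wachter-Zeh [18] proposed a Johnson-type bound, which Hayashi and Yasunaga [11] corrected. We call the resulting radius the HY bound. Liu, Tjuawinata and Xing [15] improved it for some fixed list sizes. Yang [19] strengthened both results by bounding each list by the size of a binary constant-weight code, and showed that this is tight over an alphabet that grows with $n$.

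For $\ell\ge2$, an $(a,b,\ell)$-list-decodable code may have minimum Levenshtein distance $2$, so these bounds give no positive radius. We know of no earlier treatment of the Question in this case.

### C. Our Main Contribution

Put $u=a'-a$, $v=b'-b$ and

$$\theta=\max\left\{0,\ u+\frac v\ell,\ v+\frac u\ell,\ u+v\right\}.\tag{1}$$

Our first result extends Levenshtein's equivalence to lists.

**Theorem I.1 (Restatement of Theorem IV.3).** *Let $q\ge2$ and $n\ge(\ell+1)(2a+2b+a'+b'+2)$. Every $q$-ary $(a,b,\ell)$-list-decodable code of length $n$ is $(a',b',\ell)$-list-decodable if and only if $\theta=0$.*

Thus, at list size $\ell$, the ability to handle $t$ deletions guarantees exactly $\lfloor t/\ell\rfloor$ insertions. The same holds with the two words swapped. Beyond this exchange rate, the growth of the lists is an extremal hypergraph problem.

**Theorem I.2 (Informal Restatement of Theorems III.3, IV.4 and V.1).** *Fix $q\ge2$, $\ell$, $a$, $b$, $a'$, $b'$ with $\theta>0$, and let $n\to\infty$.*

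1. *The order of $\Lambda_q(n)$ does not depend on $q$, and is unchanged when insertions and deletions are swapped.*
2. *$\Lambda_q(n)$ lies between $\Omega(n^{\max\{\theta,1\}})$ and $O(n^{\lceil\theta\rceil})$.*
3. *If $a=b'=0$, then $\Lambda_q(n)$ has the order of the largest $a'$-uniform hypergraph on $n$ vertices in which any $\ell+1$ edges span more than $a'+b$ vertices.*
4. *If $\ell=2$, then $\Lambda_q(n)=n^{\lceil\theta\rceil-o(1)}$, and we determine exactly when $\Lambda_q(n)=\Theta(n^{\lceil\theta\rceil})$.*

For example, suppose that a binary code is list-decodable from three insertions with list size two. Then its lists under three deletions have size $o(n^2)$, and they can have size $n^{2-o(1)}$. This statement is equivalent to the $(6,3)$-theorem of Ruzsa and Szemerédi [16].

The last result concerns linear numbers of errors.

**Theorem I.3 (Informal Restatement of Theorem VI.1).** *For every $\ell$ and all target error fractions $(\sigma_I,\sigma_D)$, there is an explicit function $\kappa$, the maximum of $\ell$ linear functions, with the following property for large $n$. If $\tau_I>\kappa(1-\tau_D)$, then every code that is list-decodable from fractions $(\tau_I,\tau_D)$ with list size $\ell$ is list-decodable from $(\sigma_I,\sigma_D)$ with constant list size. If $\tau_I<\kappa(1-\tau_D)$, then some such code over a sufficiently large constant alphabet has an exponentially large list.*

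### D. Our Technique

Following [15] and [19], we describe a codeword in a list by the positions of the received word that it uses. We also record its remaining symbols as positions of one common supersequence. A list then becomes a set system, and new received words can be assembled from these positions. A run-length encoding shows that, for a fixed number of errors, this description loses only a constant factor, even for binary codes.

For linear numbers of errors we select $\ell+1$ sets whose Venn diagram is almost symmetric. We build a received word from the most widely shared positions and bound its length by convexity. The pattern of symmetrizing and then using convexity comes from the work of Blinovsky [4] in the Hamming metric; see also [1]. For the selection we use the conditioning argument of [3]. The matching construction uses the self-matching property of Haeupler and Shahrasbi [9]. Sparse hypergraphs have been used in Hamming-metric coding theory before, including for list decoding [17], [20].

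### E. Comparison

For $\ell=1$, Theorem I.1 is Levenshtein's equivalence and the boundary in Theorem I.3 is the HY bound. Our main contribution is the case $\ell\ge2$.

We leave three things undetermined. The first is the exponent of $\Lambda_q(n)$ when $\ell\ge3$ and $\theta>1$ is not an integer; in general this contains the Brown–Erdős–Sós problem [5]. The second is the boundary case $\tau_I=\kappa(1-\tau_D)$. The third is the optimal form of Theorem I.3 over a prescribed small alphabet.

### F. Organization

Section II contains the definitions, and Section III reduces the Question to set systems. Section IV treats general list sizes and Section V treats list size two. Section VI proves the Johnson-type bound, which Section VII compares with the HY bound. Two auxiliary lemmas are proved in the appendices.

## II. Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$, and let $[N]=\{1,\dots,N\}$. For a word $\mathbf y$, we write $|\mathbf y|$ for its length and $\mathbf y|_S$ for its subsequence at the positions in $S$. The length of a longest common subsequence is denoted by $\mathrm{LCS}$, and $(t)_+=\max\{t,0\}$.

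**Definition 1.** Words of length $n$ are *$(a,b)$-confusable* if a single word can be obtained from each of them by at most $a$ insertions and at most $b$ deletions. A code $\mathcal C\subseteq\Sigma_q^n$ is *$(a,b,\ell)$-list-decodable* if no $\ell+1$ distinct codewords are $(a,b)$-confusable. As in [15], it is *$(\tau_I,\tau_D,\ell)$-insdel-list-decodable* if it is $(\lfloor\tau_In\rfloor,\lfloor\tau_Dn\rfloor,\ell)$-list-decodable.

**Definition 2.** We denote by $\Lambda_q(n)=\Lambda_q(n;a,b,\ell;a',b')$ the largest size of an $(a',b')$-confusable subset of an $(a,b,\ell)$-list-decodable code in $\Sigma_q^n$.

Throughout, $\ell\ge1$, the numbers $a,b,a',b'$ are non-negative integers, and $b,b'\le n$. We write $m=\ell+1$ and $w=a'+b'$, and we keep $u,v,\theta$ from (1). Note that $\ell\theta$ is an integer and $\theta\le w$.

The following normal form is essentially [19, Lemma 3.1].

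**Lemma II.1.** *Words $\mathbf c_i$ of length $n$ are $(a,b)$-confusable if and only if some word $\mathbf z$ with $|\mathbf z|\le n-b+a$ satisfies $\mathrm{LCS}(\mathbf z,\mathbf c_i)\ge n-b$ for all $i$. One may take $|\mathbf z|=n-b+a$.*

*Proof.* A word $\mathbf z$ can be obtained from $\mathbf c_i$ within the allowed errors exactly when $\mathrm{LCS}(\mathbf z,\mathbf c_i)\ge\max\{n-b,|\mathbf z|-a\}$. This gives the "if" part. Conversely, take such a $\mathbf z$. If it is longer than $n-b+a$, delete the surplus symbols, which leaves every LCS at least $n-b$. If it is shorter, pad it. ∎

**Definition 3.** The *Brown–Erdős–Sós function* $f_r(N,h,m)$ is the largest number of edges in an $r$-uniform hypergraph on $N$ vertices in which any $m$ distinct edges span more than $h$ vertices.

**Theorem II.2 (Alon and Shapira [2]).** *For fixed $2\le k<r$, the function $f_r(N,3(r-k)+k+1,3)$ is at least $N^{k-o(1)}$ and is $o(N^k)$.*

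## III. From Words to Pairs of Sets

**Definition 4.** Let $U,V$ be disjoint finite sets. A *pair* is $F=(A_F,B_F)$ with $A_F\subseteq U$, $B_F\subseteq V$, $|A_F|=a'$ and $|B_F|=b'$. Several pairs are *close* if there are $A\subseteq U$ and $B\subseteq V$, of any sizes, such that each of them satisfies

$$|A_F\setminus A|+|B\setminus B_F|\le a,\qquad |A\setminus A_F|+|B_F\setminus B|\le b.\tag{2}$$

We call $(A,B)$ a *centre*. A family of pairs is *admissible* if no $m$ distinct members are close. Let $T(N)$ be the largest size of an admissible family with $|U|,|V|\le N$.

Put $X_F=(U\setminus A_F)\cup B_F$ and $X=(U\setminus A)\cup B$. Then (2) says that

$$|X\setminus X_F|\le a,\qquad |X_F\setminus X|\le b.\tag{3}$$

**Lemma III.1.** *We have $\Lambda_q(n)\le T\big((n+a'+1)(qb'+1)\big)$.*

*Proof.* Let $\mathcal L$ be an $(a',b')$-confusable subset of an $(a,b,\ell)$-list-decodable code. By Lemma II.1, there is a word $\mathbf y$ of length $n-b'+a'$ from which each $\mathbf c\in\mathcal L$ arises by deleting exactly $a'$ symbols and then inserting exactly $b'$ symbols.

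Form a word $W$ by placing $(0\,1\cdots(q-1))^{b'}$ in each of the $|\mathbf y|+1$ gaps of $\mathbf y$. Let $U$ be the positions of $W$ that come from $\mathbf y$, and let $V$ be the others. Each gap contains every word of length at most $b'$ as a subsequence. Hence each $\mathbf c\in\mathcal L$ equals $W|_{X_F}$ for some pair $F$, and distinct codewords give distinct pairs.

If $m$ of these pairs were close, then by (3) the word $W|_X$ would make the corresponding codewords $(a,b)$-confusable. So the pairs form an admissible family. ∎

Next we go from sets back to words, using only two symbols.

**Lemma III.2.** *Let $\mathcal F$ be an admissible family. Suppose that $U\cup V$ is partitioned into non-empty blocks $G_1,\dots,G_J$ and that every $X_F$ is a union of blocks. Put $R=a+b+1$. If $n\ge JR+|U|-a'+b'$, then $\Lambda_q(n)\ge|\mathcal F|$.*

*Proof.* Let $h=n-(JR+|U|-a'+b')$. For $X\subseteq U\cup V$ define

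$$\mathbf c(X)=1^R\,0^{|X\cap G_1|}\;1^R\,0^{|X\cap G_2|}\cdots1^R\,0^{|X\cap G_J|}\;1^h .$$

The words $\mathbf c(X_F)$ are distinct and have length $n$. Each becomes $\mathbf c(U)$ after inserting $a'$ zeros and deleting $b'$ zeros. It remains to show that they form an $(a,b,\ell)$-list-decodable code.

Suppose that a word $\mathbf z$, over any alphabet, is obtained from $m$ of them by at most $a$ insertions and $b$ deletions. Let $z_j$ be the number of zeros of $\mathbf z$ for which the number of preceding ones lies in $[jR-b,\,jR+a]$. These intervals are disjoint. Choose $X$ with $|X\cap G_j|=\min\{z_j,|G_j|\}$ for every $j$.

Consider one of the $m$ words $\mathbf c(X_F)$. A zero belonging to $G_j$ is preceded by exactly $jR$ ones. So if it is not deleted, it becomes one of the zeros counted by $z_j$. This has two consequences.

- If $G_j\subseteq X_F$, then at least $|G_j\setminus X|$ zeros belonging to $G_j$ were deleted.
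- If $G_j\cap X_F=\emptyset$, then all $z_j\ge|G_j\cap X|$ zeros counted by $z_j$ were inserted.

Summing over $j$ gives (3). Thus the $m$ pairs are close, a contradiction. ∎

**Theorem III.3.** *For fixed $q,\ell,a,b,a',b'$ we have $\Lambda_q(n)=\Theta(T(n))$. Consequently,*

$$\Lambda_q(n;a,b,\ell;a',b')=\Theta\big(\Lambda_2(n;b,a,\ell;b',a')\big),$$

*and for fixed $r\ge1$ and $t\ge0$, both $\Lambda_q(n;0,t,\ell;r,0)$ and $\Lambda_q(n;t,0,\ell;0,r)$ are $\Theta\big(f_r(n,r+t,\ell+1)\big)$.*

*Proof.* By Lemma III.1, and by Lemma III.2 with singleton blocks, there is a constant integer $Q$ with $T(\lfloor n/Q\rfloor)\le\Lambda_q(n)\le T(Qn)$ for large $n$.

Now take an admissible family with $|U|,|V|\le QN$, where $N\ge2w$. Restrict each of $U,V$ to a uniformly random $N$-subset, keeping the whole set if it is smaller. Each pair survives with probability at least $(2Q)^{-w}$, and the survivors are admissible. Hence $T(QN)\le(2Q)^wT(N)$. As $T$ is non-decreasing, the first claim follows.

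Swapping $U$ and $V$ swaps $a'$ with $b'$ and interchanges the two conditions in (2). This gives the second claim.

Finally, if $a=b'=0$, then (2) says that $B=\emptyset$, that $A$ contains every $A_F$, and that $|A|\le a'+b$. So $T(N)=f_{a'}(N,a'+b,m)$. ∎

## IV. Exchange for General List Size

We first record a sufficient condition for closeness. It follows by using the centre $(A,\emptyset)$ in (2).

> $(\ast)$ If $A\subseteq U$ has $|A|\le u-v$ and meets each of the sets $A_F$ in at least $u$ points, then the pairs $F$ are close.

**Lemma IV.1.** *We have $T(N)\le\ell N^{\lceil\theta\rceil}$. Moreover, if $u>0>v$, then in an admissible family every $\lceil\theta\rceil$-subset of $U$ lies in $A_F$ for at most $\ell$ members $F$.*

*Proof.* If $u,v\le0$, then $(\emptyset,\emptyset)$ is a centre for all pairs, so $T(N)\le\ell$.

If $u,v\ge0$, then $\theta=u+v$. Any $(A,B)$ with $|A|=u$ and $|B|=v$ is a centre for all pairs that contain it. Every pair contains such an $(A,B)$, so $T(N)\le\ell N^{u+v}$.

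By symmetry, it remains to treat $u>0>v$. Put $k=\lceil\theta\rceil$, so that $k\le u\le a'$ and $\ell(u-k)\le-v$. Suppose that a $k$-set lies in $A_F$ for $m$ members. Add to it $u-k$ further points from each of these sets $A_F$. The result has size at most

$$k+m(u-k)=u+\ell(u-k)\le u-v,$$

so the members are close by $(\ast)$. This proves the second claim, and the first follows because every $A_F$ contains a $k$-set. ∎

**Lemma IV.2.** *If $F_1,\dots,F_m$ are close, then $\big|\bigcup_i(A_{F_i}\cup B_{F_i})\big|\le mw-\ell\theta$.*

*Proof.* Let $(A,B)$ be a centre. Put $\alpha=|A|$, $\beta=|B|$ and

$$s=\min_i\big(|A_{F_i}\cap A|+|B_{F_i}\cap B|\big).$$

Then (2) gives $s\ge u+\beta$ and $s\ge v+\alpha$. The union has size at most $\alpha+\beta+m(w-s)=mw-\Delta$, where $\Delta=ms-\alpha-\beta$. Now

$$\Delta=\ell s-\beta+(s-\alpha)\ge\ell(u+\beta)-\beta+v\ge\ell u+v,$$

and symmetrically $\Delta\ge\ell v+u$.

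Next, $2s\ge u+v+\alpha+\beta$. Together with $s\le\alpha+\beta$ this gives $s\ge u+v$, and hence

$$\Delta\ge(\ell-1)s+u+v\ge\ell(u+v).$$

The union also has size at most $mw$. These four bounds prove the claim. ∎

**Theorem IV.3.** *Let $q\ge2$. If*

$$\ell a'+b'\le\ell a+b\qquad\text{and}\qquad a'+\ell b'\le a+\ell b,\tag{4}$$

*then $\Lambda_q(n)\le\ell$. Otherwise,*

$$\Lambda_q(n)\ge\left\lfloor\frac{n}{2a+2b+a'+b'+2}\right\rfloor .$$

*Here the numbers of errors may depend on $n$.*

*Proof.* Adding the inequalities in (4) gives $u+v\le0$, so (4) is equivalent to $\theta=0$. In that case Lemmas III.1 and IV.1 give $\Lambda_q(n)\le\ell$.

Suppose that $\theta>0$, and let $M$ be the stated lower bound. We may assume $M\ge1$. Take $M$ pairwise disjoint pairs covering $U\cup V$. Any $m$ of them span $mw$ points, so the family is admissible by Lemma IV.2. Use the non-empty sets $A_F$ and $B_F$ as blocks in Lemma III.2. The required length is at most $2MR+Ma'-a'+b'\le M(2R+w)\le n$. ∎

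**Theorem IV.4.** *Fix $q,\ell,a,b,a',b'$ with $\theta>0$. Then*

$$\Lambda_q(n)=\Omega\big(f_w(n,mw-\ell\theta,m)\big),\qquad\Lambda_q(n)=\Omega\big(n^{\max\{\theta,1\}}\big),\qquad\Lambda_q(n)=O\big(n^{\lceil\theta\rceil}\big).$$

*In particular, $\Lambda_q(n)=\Theta(n^{\lceil\theta\rceil})$ if $\theta$ is an integer or $\theta<1$.*

*Proof.* The upper bound follows from Theorem III.3 and Lemma IV.1. The bound $\Omega(n)$ follows from Theorem IV.3.

Take an extremal hypergraph for $f_w(n,mw-\ell\theta,m)$ and assign each vertex to $U$ or $V$ at random. In expectation, at least a $2^{-w}$ fraction of the edges become pairs. These form an admissible family by Lemma IV.2, which gives the first bound.

It remains to recall from [5] why $f_w(n,mw-\ell\theta,m)=\Omega(n^\theta)$. Keep each $w$-set with probability $cn^{\theta-w}$, where $c$ is a small constant. The expected number of edges is $\Omega(cn^\theta)$. There are $O(n^{mw-\ell\theta})$ forbidden $m$-tuples, of which $O(c^mn^\theta)$ are kept in expectation. Delete one edge from each of these. ∎

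**Remark 1.** For fixed parameters, the extremal lists also occur in codes of almost optimal size. Start with a largest $(a,b,\ell)$-list-decodable code. Remove the polynomially many words within Levenshtein distance $2(a+b)$ of an extremal list, and add that list. No confusable set meets both parts, so the new code is still $(a,b,\ell)$-list-decodable.

**Example IV.5.** Let $\ell\ge2$, and consider codes that are list-decodable from $\ell-1$ deletions with list size $\ell$. By Theorem III.3, their largest list under two insertions has order $f_2(n,m,m)$.

This is the order of the largest number of edges in an $n$-vertex graph of girth greater than $m$. Indeed, any $m$ edges of such a graph form a forest, so they span more than $m$ vertices. Conversely, suppose that any $m$ edges span more than $m$ vertices. Then a component containing a cycle of length at most $m$ has fewer than $m$ edges, and discarding these components costs $O(n)$ edges.

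The classical bounds for graphs of large girth [7] now give the orders $n^{3/2}$, $n^{4/3}$ and $n^{6/5}$ for $\ell=3$, $5$ and $9$, respectively.

## V. Exchange with List Size 2

For $\ell=2$ we close the gap in the exponent in Theorem IV.4. By Theorem III.3 we may assume that $u\ge v$.

**Theorem V.1.** *Fix $q,a,b,a',b'$ and let $\ell=2$. Suppose that $u\ge v$ and $\theta>0$, and put $k=\lceil\theta\rceil$. If $\theta$ is not an integer and $2\le k<a'$, then*

$$\Lambda_q(n)\ge n^{k-o(1)}\qquad\text{and}\qquad\Lambda_q(n)=o(n^k).$$

*In all other cases, $\Lambda_q(n)=\Theta(n^k)$.*

*Proof.* By Theorem IV.4 we may assume that $\theta=k-\frac12$ with $k\ge2$. Then $u>0>v$ and $\theta=u+v/2$. Hence $k\le u\le a'$ and $-v=2(u-k)+1$.

*Case 1: $a'>k$.* We have $3w-2\theta=3(w-k)+k+1$ and $w>k$. So the lower bound follows from Theorems IV.4 and II.2.

For the upper bound, suppose that an admissible family has at least $\gamma N^k$ members, where $\gamma>0$ is fixed and $N$ is large. Some $(k-2)$-set $S\subseteq U$ lies in $A_F$ for at least $\gamma N^2$ members. For these members the sets $A_F\setminus S$ have size $r=a'-k+2\ge3$. By Lemma IV.1, any two points lie together in at most two of them. Hence we can greedily select $\gamma N^2/\big(\binom r2+1\big)$ members whose sets $A_F\setminus S$ pairwise share at most one point.

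Theorem II.2 gives $f_r(N,3r-3,3)=o(N^2)$, so three of the selected sets span at most $3r-3$ points. By inclusion–exclusion, they meet pairwise in three distinct points $p_1,p_2,p_3$. Each of the three sets $A_F$ therefore contains $k$ points of $S\cup\{p_1,p_2,p_3\}$. Add $u-k$ further points from each. The resulting set has size at most

$$k+1+3(u-k)=u-v.$$

This contradicts admissibility by $(\ast)$. Thus $T(N)=o(N^k)$.

*Case 2: $a'=k$.* Now $u=k$, $a=0$ and $b=b'+1$. A centre of three close pairs must satisfy $A\supseteq A_{F_i}$ and $B\subseteq B_{F_i}$. The second condition in (2) then gives

$$\Big|\bigcup_iA_{F_i}\Big|\le k+1+\Big|\bigcap_iB_{F_i}\Big|.\tag{5}$$

For large $N$, choose a prime $p\ge w$ with $N/(2w)\le p\le N/w$. To each polynomial $g$ over $\mathbb F_p$ of degree less than $k$, assign the pair

$$A_g=\{(j,g(j)):1\le j\le k\},\qquad B_g=\{(j,g(j)):k<j\le w\}.$$

Take three distinct polynomials whose sets $B_g$ have $h$ common points. Any two of them agree at no more than $k-1$ points, so they differ at $h+1$ or more of the points $1,\dots,k$.

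If the three polynomials take $d_j$ distinct values at $j$, then at most $2(d_j-1)$ of the three pairs of polynomials differ at $j$. Therefore

$$\Big|\bigcup_gA_g\Big|-k=\sum_{j=1}^k(d_j-1)\ge\frac32(h+1)>h+1,$$

and (5) fails. So the family is admissible, and $T(N)\ge p^k=\Omega(N^k)$. The matching upper bound is in Theorem IV.4. ∎

## VI. A Johnson-Type Bound for General List Size

In this section we fix $\tau_I,\sigma_I\ge0$ and $\tau_D,\sigma_D\in[0,1)$. Put

$$\nu=1-\sigma_D+\sigma_I,\qquad p=\frac{1-\sigma_D}{\nu},\qquad g_r(\pi)=\sum_{j>r}(j-r)\binom mj\pi^j(1-\pi)^{m-j}.$$

Thus $g_r(\pi)=\mathbb E\,(\mathrm{Bin}(m,\pi)-r)_+$. For $1\le r\le\ell$, this function is convex on $[0,1]$, because

$$g_r''(\pi)=m(m-1)\Pr[\mathrm{Bin}(m-2,\pi)=r-1]\ge0.$$

**Definition 5.** Let

$$\kappa(x)=\max_{r=1,\dots,\ell}\ \frac{(\ell+1-r)\,x-\nu\,g_r(p)}{r}.$$

**Theorem VI.1.** *Let $\varepsilon=|\tau_I-\kappa(1-\tau_D)|$, and let $n$ be sufficiently large in terms of $\ell,\tau_I,\tau_D,\sigma_I,\sigma_D$.*

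1. *If $\tau_I>\kappa(1-\tau_D)$, then every $(\tau_I,\tau_D,\ell)$-insdel-list-decodable code of length $n$, over any alphabet, is $(\sigma_I,\sigma_D,L)$-insdel-list-decodable with $L=2^{O_\ell(1+\nu^4/\varepsilon^4)}$.*
2. *If $\tau_I<\kappa(1-\tau_D)$, then there are $q_0$ and $\gamma>0$, independent of $n$, with the following property. For every $q\ge q_0$, some $q$-ary $(\tau_I,\tau_D,\ell)$-insdel-list-decodable code of length $n$ has at least $2^{\gamma n}$ codewords that are $(\lfloor\sigma_In\rfloor,\lfloor\sigma_Dn\rfloor)$-confusable.*

For the proof, let $a,b,a',b'$ be the integer parts of $\tau_In,\tau_Dn,\sigma_In,\sigma_Dn$. Put

$$x=1-\tau_D,\qquad K=n-b,\qquad N=n-b'+a',\qquad p_n=\frac{n-b'}{N}.$$

Then $K=xn+O(1)$, $N=\nu n+O(1)$ and $Ng_r(p_n)=\nu g_r(p)\,n+O(1)$.

Given $Y_1,\dots,Y_m\subseteq[N]$ and $S\subseteq[m]$, the *cell* of $S$ consists of the positions that lie in $Y_i$ exactly for $i\in S$. We denote its size by $e_S$. The first lemma builds a received word from the cells.

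**Lemma VI.2.** *Let $\mathbf y$ have length $N$, let $\mathbf c_1,\dots,\mathbf c_m$ have length $n$, and suppose that $\mathbf y|_{Y_i}$ is a subsequence of $\mathbf c_i$. Put*

$$e_j=\min_{|S|=j}e_S,\qquad E_r=\sum_{j>r}(j-r)\binom mj e_j .$$

*Then some word $\mathbf z$ has $\mathrm{LCS}(\mathbf z,\mathbf c_i)\ge K$ for all $i$, and*

$$|\mathbf z|\le\max\left\{K,\ 2^m+\max_{1\le r\le\ell}\frac{mK-E_r}{r}\right\}.$$

*Proof.* Put $K_r=\sum_{j>r}\binom{m-1}{j-1}e_j$, so that $K_m=0$. Let $r\in[m]$ be the least index with $K_r\le K$. For every $j>r$, choose $e_j$ positions from each cell with $|S|=j$. Each $Y_i$ contains exactly $K_r$ chosen positions. Since $m\binom{m-1}{j-1}=j\binom mj$, the number of chosen positions is $(mK_r-E_r)/r$.

Suppose that $r\ge2$. Then $K<K_{r-1}$, so $h=\big\lceil(K-K_r)/\binom{m-1}{r-1}\big\rceil$ is at most $e_r$. Choose $h$ further positions from each cell with $|S|=r$, and let $\mathbf z$ be the restriction of $\mathbf y$ to all chosen positions. Each $Y_i$ now contains at least $K$ of them. If $r=m$, then $|\mathbf z|=K$. Otherwise we have added at most $\frac mr(K-K_r)+\binom mr$ positions, which gives the stated bound.

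Suppose that $r=1$. Whenever $\mathrm{LCS}(\mathbf z,\mathbf c_i)<n$, inserting an unmatched symbol of $\mathbf c_i$ at the appropriate place in $\mathbf z$ increases this LCS and decreases no other. Starting from the chosen positions, at most $m(K-K_1)$ such insertions suffice. The final length is at most $mK-E_1$. ∎

The next lemma finds sets whose cells are almost symmetric. It is proved in Appendix A.

**Lemma VI.3.** *Let $\eta>0$ and $k=\lceil(m2^{m+1}\eta^{-2})^2\rceil$. Consider an indexed collection of more than $m^22^k$ subsets of $[N]$, each of size $p_nN$. Then there are members $Y_1,\dots,Y_m$ with distinct indices, and numbers $\pi_1,\dots,\pi_N\in[0,1]$ with mean $p_n$, such that*

$$e_S\ge\sum_{t=1}^N\pi_t^{|S|}(1-\pi_t)^{m-|S|}-\eta N\qquad\text{for all }S\subseteq[m].$$

*Proof of Theorem VI.1, part 1.* Put $\eta=\varepsilon/(m2^{m+1}\nu)$ and $L=m^22^k$, with $k$ as in Lemma VI.3. Suppose that more than $L$ codewords are $(a',b')$-confusable. By Lemma II.1 there are a word $\mathbf y$ of length $N$ and, for each such codeword $\mathbf c$, a set $Y_{\mathbf c}$ of size $n-b'$ such that $\mathbf y|_{Y_{\mathbf c}}$ is a subsequence of $\mathbf c$.

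Select $m$ of these codewords by Lemma VI.3. Convexity gives, for $1\le r\le\ell$,

$$E_r\ge\sum_tg_r(\pi_t)-m2^m\eta N\ge Ng_r(p_n)-m2^m\eta N=\Big(\nu g_r(p)-\frac\varepsilon2\Big)n+O(1).$$

Consequently,

$$\max_r\frac{mK-E_r}{r}\le\Big(x+\kappa(x)+\frac\varepsilon2\Big)n+O(1)=K+a-\frac{\varepsilon n}2+O(1).$$

For large $n$, the word $\mathbf z$ from Lemma VI.2 therefore has length at most $K+a$. By Lemma II.1 the $m$ codewords are $(a,b)$-confusable, a contradiction. ∎

**Remark 2.** If $\tau_I=0$ or $\tau_D=0$, then part 1 holds with $L=O_\ell((1+\tau_I)/\varepsilon)$. To see this, draw $m$ codewords independently and uniformly from a list of size $M$. They are distinct with probability at least $1-\binom m2/M$.

If $\tau_I=0$, then distinct codewords satisfy $|\bigcap_iY_i|<K$. By convexity, this quantity has mean at least $Ng_\ell(p_n)\ge K+\ell\varepsilon n-O(1)$, and it never exceeds $n$.

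If $\tau_D=0$, then the codewords have a common supersequence of length $|\bigcup_iY_i|+mb'$. This length exceeds $n+a$ for distinct codewords. By convexity, its mean is at most $mn-Ng_1(p_n)\le n+a-\varepsilon n+O(1)$.

In both cases the bound on $M$ follows.

For part 2 we need a word that matches itself essentially only along the diagonal. The following lemma is a form of the self-matching property of [9], and is proved in Appendix B.

**Lemma VI.4.** *Let $\zeta>0$, $q>4^{1/\zeta}$ and $H\ge1$. There is $W\in\Sigma_q^H$ with the following property. If $s_1<\dots<s_h$ and $t_1<\dots<t_h$ satisfy $s_i\ne t_i$ and $W_{s_i}=W_{t_i}$ for all $i$, then $h<\zeta H$.*

*Proof of Theorem VI.1, part 2.* Let $r$ attain the maximum in $\kappa(x)$. Put $D=\lceil2m^2/\varepsilon\rceil$ and $H=N+Dn$. Fix $\zeta>0$, independent of $n$, such that $m^3\zeta H\le\varepsilon n/4$, and take $W$ from Lemma VI.4. Let $U$ be the first $N$ positions of $W$, and let $V$ be the remaining $Dn$ positions.

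*Step 1: choosing the sets.* Draw sets $X_1,X_2,\dots$ independently. Each is the union of a uniformly random $(n-b')$-subset of $U$ and a uniformly random $b'$-subset of $V$. For $m$ of these sets, let $\mu_t$ be the number that contain the position $t$, and put

$$Z=\sum_{t=1}^H(\mu_t-r)_+.$$

To estimate $Z$, suppose first that every position is put into every set independently, with probability $p_n$ on $U$ and $b'/(Dn)\le1/D$ on $V$. Since $(\mu-r)_+\le\binom\mu2$, we then have

$$\mathbb EZ\le Ng_r(p_n)+\binom m2\frac nD\le\Big(\nu g_r(p)+\frac\varepsilon4\Big)n+O(1).$$

Here $Z$ is a sum of $H=O(n)$ independent variables in $[0,m]$. By Hoeffding's inequality, the bound

$$Z\le\Big(\nu g_r(p)+\frac\varepsilon2\Big)n\tag{6}$$

fails with probability at most $2^{-\gamma_0n}$, for a constant $\gamma_0>0$.

Our actual distribution is obtained by conditioning $2m$ independent binomial variables to equal their means, which are integers. Each of these events has probability at least $1/(H+1)$, because an integer mean is a mode. So under the actual distribution, (6) fails with probability at most $(H+1)^{2m}2^{-\gamma_0n}$. By a union bound, there are $M=\lceil2^{\gamma_0n/(2m)}\rceil$ sets such that every $m$ of them satisfy (6).

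*Step 2: the code.* Put $\mathbf c_i=W|_{X_i}$. These words have length $n$, and they are $(a',b')$-confusable through $W|_U$.

Take any $m$ distinct indices, say $1,\dots,m$, and any word $\mathbf z$. A longest common subsequence of $\mathbf z$ and $\mathbf c_i$ defines a strictly increasing partial map $\phi_i$ from the positions of $\mathbf z$ to $X_i$ that preserves symbols. Let $d_j$ be the number of these maps that are defined at $j$. Then

$$\sum_{i=1}^m\mathrm{LCS}(\mathbf z,\mathbf c_i)-r|\mathbf z|=\sum_j(d_j-r).\tag{7}$$

Call $j$ *bad* if two of the maps are defined at $j$ and differ there. By Lemma VI.4, each pair of maps produces fewer than $\zeta H$ bad positions. So the bad positions contribute at most $m^3\zeta H\le\varepsilon n/4$ to (7). Positions with $d_j=0$ contribute a negative amount.

Every other position $j$ has a single image $t$. Each $\phi_i$ is injective and takes values in $X_i$, so the numbers $d_j$ of the positions with image $t$ sum to at most $\mu_t$. These positions therefore contribute at most $(\mu_t-r)_+$ in total. By (6), the quantity (7) is at most $\big(\nu g_r(p)+\frac34\varepsilon\big)n$.

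If the $m$ words were $(a,b)$-confusable, Lemma II.1 would provide a word $\mathbf z$ for which (7) is at least

$$mK-r(K+a)\ge\big((m-r)x-r\tau_I\big)n=\big(\nu g_r(p)+r\varepsilon\big)n.$$

This is impossible. Hence no $m$ of the indexed words are $(a,b)$-confusable. In particular, no word occurs $m$ times. The distinct words among the $\mathbf c_i$ form the required code, which has at least $M/\ell$ codewords. ∎

## VII. Comparison with the HY Bound

For $\ell=1$ we have $\kappa(x)=x-(1-\sigma_D)^2/\nu$. A code with minimum Levenshtein distance $2\delta n$ is $(\tau_I,\tau_D,1)$-insdel-list-decodable whenever $\tau_I+\tau_D<\delta$. For $0<\delta<1$, Theorem VI.1 therefore gives constant list size when

$$\sigma_I<\frac{(\delta-\sigma_D)(1-\sigma_D)}{1-\delta}.$$

This is the HY bound [11]. For general $\ell$, the condition $\tau_I>\kappa(1-\tau_D)$ takes the following forms when the hypothesis involves one type of error.

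| Hypothesis, with list size $\ell$ | Target | Condition |
|---|---|---|
| deletions $\tau_D$ | $(\sigma_I,\sigma_D)$ | $(1-\sigma_D)^{\ell+1}>(1-\tau_D)(1-\sigma_D+\sigma_I)^{\ell}$ |
| deletions $\tau_D$ | insertions $\sigma_I$ | $\sigma_I<(1-\tau_D)^{-1/\ell}-1$ |
| insertions $\tau_I$ | deletions $\sigma_D$ | $\sigma_D<\tau_I/\ell$ |
| insertions $\tau_I$ | insertions $\sigma_I$ | $\sigma_I-\sigma_I^{\ell+1}/(1+\sigma_I)^{\ell}<\tau_I$ |

The first two rows follow from $g_r(p)\ge(m-r)p^m$, with equality at $r=\ell$. In the third row, $p=1$ and $g_r(1)=m-r$. In the last row, the $r$-th term of $\kappa(1)$ equals $\nu\,\mathbb E\min\{\mathrm{Bin}(m,p)/r,\,1\}-1$, which is largest at $r=1$. Remark 2 applies to all four rows.

For example, a sufficiently long code that is list-decodable from a $3/4$ fraction of deletions with list size two is list-decodable from a $1-\varepsilon$ fraction of insertions with list size $O(1/\varepsilon)$. No assumption on its minimum distance is needed. At a $1+\varepsilon$ fraction of insertions, such a code over a large enough constant alphabet can have exponentially large lists.

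## Appendix A. Proof of Lemma VI.3

We use the conditioning argument of [3]. Let $\xi\in\{0,1\}^N$ be the indicator vector of a uniformly random member of the collection. For $J\subseteq[N]$ put

$$\Phi(J)=\frac1N\sum_t\mathbb E\,\mathrm{Var}(\xi_t\mid\xi_J),\qquad\Gamma(J)=\frac1{N^2}\sum_{s,t}\mathbb E\big[\mathrm{Cov}(\xi_s,\xi_t\mid\xi_J)^2\big].$$

Conditioning on a non-constant binary variable $\xi_s$ lowers the expected variance of $\xi_t$ by

$$\frac{\mathrm{Cov}(\xi_s,\xi_t)^2}{\mathrm{Var}(\xi_s)}\ge4\,\mathrm{Cov}(\xi_s,\xi_t)^2.$$

For a constant $\xi_s$, both the decrease and the covariance are zero. Hence for every $J$ there is an $s$ with $\Phi(J\cup\{s\})\le\Phi(J)-4\Gamma(J)$. Since $0\le\Phi\le1/4$, some $J$ with $|J|<k$ has $\Gamma(J)\le1/(16k)$.

The values of $\xi_J$ split the collection into at most $2^{k-1}$ classes. The classes holding less than a $2^{-k}$ fraction of the members together hold less than half of them. So some class has more than $m^2$ members and mean square covariance at most $1/(8k)$. From now on, let $\xi$ be uniform on this class. Then

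$$\frac1{N^2}\sum_{s,t}|\mathrm{Cov}(\xi_s,\xi_t)|\le k^{-1/2}.$$

Put $\pi_t=\mathbb E\xi_t$. These numbers have mean $p_n$.

Draw $Y_1,\dots,Y_m$ independently from the class. Then $\mathbb Ee_S=\sum_t\pi_t^{|S|}(1-\pi_t)^{m-|S|}$. Consider the events that $s$ and $t$ lie in the cell of $S$. Their covariance is a difference of two products of $m$ numbers in $[0,1]$, and corresponding factors differ by $\mathrm{Cov}(\xi_s,\xi_t)$. Therefore $\mathrm{Var}(e_S/N)\le mk^{-1/2}$.

By Chebyshev's inequality, the required bound fails for some $S$ with probability at most $2^mmk^{-1/2}\eta^{-2}\le1/2$. Two of the draws have the same index with probability less than $1/2$. Hence a suitable choice exists. ∎

## Appendix B. Proof of Lemma VI.4

Choose $W$ uniformly at random and put $h=\lceil\zeta H\rceil$. Fix two increasing sequences of length $h$ with $s_i\ne t_i$ for all $i$. The partial map $s_i\mapsto t_i$ is increasing and has no fixed point, so it has no cycle. The edges $\{s_i,t_i\}$ therefore form a forest with $h$ edges, and all $h$ equalities $W_{s_i}=W_{t_i}$ hold with probability $q^{-h}$. There are at most $4^H$ choices of the two sequences, and $4^Hq^{-h}<1$. ∎
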